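\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{An Elementary Proof of the Sharp Total Variation Bounds for Finitely Exchangeable Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Volfovsky--Airoldi bounds on the total variation distance between finitely and infinitely exchangeable arrays, including their sharpness for every size and dimension. The bounds follow from the known device of resampling indices. Sharpness follows from expanding a square, with no use of de Finetti's theorem, Schur convexity or matrix decompositions.\newline

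\textbf{Keywords:} Exchangeable arrays, extendibility, total variation, birthday inequality, networks
\end{abstract}

\tableofcontents

\section{Introduction}
Infinite exchangeability forces a distribution to have a very particular structure. An infinitely exchangeable real sequence is a mixture of independent and identically distributed (i.i.d.) sequences, a result that goes back to \citet{definetti}. An infinite real matrix whose law is unchanged when one permutation is applied to both rows and columns can be realized as
$$Y_{ij}=f(u_0,u_i,u_j,u_{\{i,j\}})$$
with independent uniform variables $u$ \citep{hoover,aldous81}. Finite exchangeability is a weaker property. The standard example is a pair equal to $(0,1)$ or $(1,0)$ with probability $1/2$ each \citep{diaconis}. The terms of an infinitely exchangeable binary sequence cannot be negatively correlated, so such a sequence satisfies
\begin{equation}\label{eq:intro}
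2\Pr(Z_1=0,Z_2=1)\le \Pr(Z_1=Z_2=0)+\Pr(Z_1=Z_2=1),
\end{equation}
and this pair does not.

Networks are often observed on finite populations, which raises the question of how much is lost by modeling them as infinitely exchangeable. For $1\le m\le r$ let
$$\alpha(m,r)=\prod_{k=0}^{m-1}\Bigl(1-\frac kr\Bigr)=\frac{r!}{(r-m)!\,r^m},$$
the probability that $m$ independent uniform draws from $[r]=\{1,\dots,r\}$ are distinct. The main result of \citet[Theorems 2 and 4]{va} is that the worst-case error in total variation is exactly $1-\alpha(m,r)$ for $m$ nodes of a network on $r$ nodes, and exactly $1-\alpha(m,r)\alpha(n,q)$ for an $m\times n$ block of a row-column exchangeable $r\times q$ matrix. Their argument passes from matrices to sequences through a randomized singular value decomposition.

A short proof of the upper bounds is already known: sample the indices with replacement. This is the method of \citet{freedman} and \citet{df} for sequences. For graphs it appears in \citet[Lemma 2.1]{ls} and in \citet[Corollary 13]{lrs}, who credit the argument for arrays to \citet{matus}. \citet{lc} extend it to other sampling schemes. We use it in the form found in \citet[proof of Theorem 7.2]{gjk}, and claim no novelty for this half of the result.

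The deeper ingredients lie in the proof of sharpness. The simplest proof known to us is that of \citet[Proposition 31]{df} for sequences, which \citet{va} adapt to two urns. It uses Schur convexity to show that i.i.d.\ draws are most likely to be distinct when they are uniform; Maclaurin's inequality would also do. It then needs de Finetti's theorem, in its partially exchangeable version for two urns, to pass from mixtures to all infinitely exchangeable sequences. For row-column exchangeable matrices a further step is required, because an arbitrary infinite matrix does not come with row and column labels to which the two-urn result could be applied.

We replace both the representation theorem and the symmetric function inequality by a single application of \eqref{eq:intro} after a fixed prefix. Summing over prefixes gives the factors $1-k/r$ one at a time, and the resulting inequality applies directly to the rows of a matrix. The ingredients are old. Nonnegative correlation is a classical condition for extendibility \citep[Section 1]{aldous85}, and \citet{bs} give correlation conditions for arrays. For i.i.d.\ variables our calculation reduces to a sum of squares of the kind used by \citet{hurwitz}; see also \citet[Chapter II]{hlp}. The comparison of consecutive probabilities resembles that of consecutive clique counts in \citet{mm}. Our contribution is to carry out this calculation on the exchangeable law itself and to deduce sharpness for all arrays from it.

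Section~\ref{sec:networks} proves the inequality for sequences and the theorem for networks. Section~\ref{sec:arrays} treats arrays whose dimensions are permuted separately. The Discussion shows that the same calculation handles finite approximating networks. The two standard facts we use are proved in the Appendix, and no proof relies on a cited result.

\section{Sharp bounds for networks}\label{sec:networks}
For random elements $U$ and $V$ of the same space we write
$$\dtv(U,V)=\sup_A|\Pr(U\in A)-\Pr(V\in A)|.$$
The variation norm of the difference of the two laws is $2\dtv$. This accounts for the factor 2 in Theorems 2 and 3 of \citet{va}, whose $\beta(m,r)$ is our $1-\alpha(m,r)$. In all upper bounds the entries of an array may lie in any measurable space. In the sharpness statements they are real.

A square random matrix $X$ is \emph{jointly exchangeable} if $(X_{\pi(i)\pi(j)})$ has the law of $X$ for every finite permutation $\pi$ of the indices. We write $X|_m$ for its leading $m\times m$ block. The $r$ extendible distributions on $m\times m$ matrices are, by definition, the laws of $X|_m$ for jointly exchangeable $r\times r$ matrices $X$.

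We begin with the inequality for sequences from which the lower bounds follow.

\begin{thm}[Birthday inequality for exchangeable sequences]\label{thm:birthday}
Let $Z_1,Z_2,\dots$ be an infinitely exchangeable sequence of random vectors and let $F$ be a set of $r$ vectors. Let $p_k$ be the probability that $Z_1,\dots,Z_k$ are distinct elements of $F$. Then $p_m\le\alpha(m,r)\,p_1$ for $1\le m\le r$.
\end{thm}
\begin{proof}
Fix $1\le k<r$. Let $c$ be the probability that $Z_1,\dots,Z_k$ are distinct elements of $F$ and $Z_{k+1}=Z_k$. By exchangeability, requiring instead that $Z_{k+1}=Z_i$, for any given $i\le k$, gives the same probability. These $k$ events are disjoint and each involves a repetition, so
\begin{equation}\label{eq:count}
p_k\ge p_{k+1}+kc.
\end{equation}
Write $P(v)$ for the probability that the sequence begins with the word $v$. Nonnegative correlation (Lemma~\ref{lem:square}) gives
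$$2P(wab)\le P(waa)+P(wbb).$$
Sum this over all words $wab$ made of $k+1$ distinct elements of $F$, where $a$ and $b$ are the last two letters. The left side sums to $2p_{k+1}$. Each term on the right sums to $(r-k)c$, since the letter missing from it can be chosen in $r-k$ ways. Hence $c\ge p_{k+1}/(r-k)$, and \eqref{eq:count} gives
$$p_{k+1}\le\Bigl(1-\frac kr\Bigr)p_k.$$
Apply this for $k=1,\dots,m-1$.
\end{proof}

\begin{thm}[Jointly exchangeable matrices]\label{thm:joint}
Let $1\le m\le r$.
\begin{enumerate}
\item[(a)] For every jointly exchangeable $r\times r$ matrix $X$ there is an infinite jointly exchangeable matrix $Y$, not depending on $m$, such that
$$\dtv(X|_m,Y|_m)\le 1-\alpha(m,r).$$
\item[(b)] For some real symmetric jointly exchangeable $r\times r$ matrix $X$, the reverse inequality holds for every infinite jointly exchangeable matrix $Y$.
\end{enumerate}
\end{thm}
\begin{proof}
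(a) Let $I_1,I_2,\dots$ be i.i.d.\ uniform on $[r]$ and independent of $X$, and put $Y_{ij}=X_{I_iI_j}$. Permuting the indices of $Y$ only permutes the $I_i$, so $Y$ is jointly exchangeable. With probability $\alpha(m,r)$ the indices $I_1,\dots,I_m$ are distinct. Given any such values, $Y|_m$ has the law of $X|_m$, because an injection $[m]\to[r]$ extends to a permutation of $[r]$. Lemma~\ref{lem:cond} gives the bound.

(b) Let $X$ be the diagonal matrix whose diagonal is a uniformly random ordering of $1,\dots,r$. The diagonal entries of $X|_m$ are always distinct elements of $[r]$. By Theorem~\ref{thm:birthday} with $Z_i=Y_{ii}$, the same is true of $Y|_m$ with probability at most $\alpha(m,r)$.
\end{proof}

The matrix $Y$ in (a) is already in Aldous--Hoover form, with $I_i=\lceil ru_i\rceil$ and with $X$ as the global variable. If $X$ is symmetric, binary or zero on the diagonal, then so is $Y$.

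\section{Sharp bounds for general arrays}\label{sec:arrays}
We treat matrices first and then arrays of any dimension. A random matrix $X$ is \emph{row-column exchangeable} if $(X_{\pi(i)\sigma(j)})$ has the law of $X$ for all finite permutations $\pi$ of the rows and $\sigma$ of the columns. Its leading $m\times n$ block is $X|_{m,n}$. The factor $p_1$ in Theorem~\ref{thm:birthday} lets us deal with one dimension at a time.

\begin{thm}[Row-column exchangeable matrices]\label{thm:separate}
Let $1\le m\le r$ and $1\le n\le q$.
\begin{enumerate}
\item[(a)] For every row-column exchangeable $r\times q$ matrix $X$ there is an infinite row-column exchangeable matrix $Y$, not depending on $m$ or $n$, such that
$$\dtv(X|_{m,n},Y|_{m,n})\le 1-\alpha(m,r)\,\alpha(n,q).$$
\item[(b)] For some real row-column exchangeable $r\times q$ matrix $X$, the reverse inequality holds for every infinite row-column exchangeable matrix $Y$.
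\end{enumerate}
\end{thm}
\begin{proof}
(a) Put $Y_{ij}=X_{I_iJ_j}$, where the $I_i$ are uniform on $[r]$, the $J_j$ are uniform on $[q]$, and all are independent of one another and of $X$. Then $Y$ is row-column exchangeable. With probability $\alpha(m,r)\alpha(n,q)$ neither $I_1,\dots,I_m$ nor $J_1,\dots,J_n$ contains a repetition, and given this event $Y|_{m,n}$ has the law of $X|_{m,n}$. Apply Lemma~\ref{lem:cond}.

(b) Fix an $r\times q$ matrix $x$ with distinct entries. By a \emph{submatrix} of $x$ we mean a matrix $(x_{\phi(i)\psi(j)})$ with $\phi$ and $\psi$ injective, not necessarily increasing. Obtain $X$ by applying independent uniform permutations to the rows and columns of $x$. Then $X|_{m,n}$ is always a submatrix of $x$. Let $g(k,l)$ be the probability that $Y|_{k,l}$ is a submatrix of $x$. It suffices to show that $g(m,n)\le\alpha(m,r)\alpha(n,q)$.

The rows $Z_i=(Y_{i1},\dots,Y_{in})$ are infinitely exchangeable. For each injection $\psi:[n]\to[q]$ let
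$$F_\psi=\{(x_{s\psi(1)},\dots,x_{s\psi(n)}):s\in[r]\}.$$
Since the entries of $x$ are distinct, these sets are disjoint and have $r$ elements each. The block $Y|_{k,n}$ is a submatrix of $x$ exactly when $Z_1,\dots,Z_k$ are distinct elements of a single $F_\psi$. Summing Theorem~\ref{thm:birthday} over $\psi$ therefore gives
$$g(m,n)\le\alpha(m,r)\,g(1,n).$$
The same inequality with rows and columns interchanged gives $g(1,n)\le\alpha(n,q)\,g(1,1)$, and $g(1,1)\le1$.
\end{proof}

This includes the theorem on partial exchangeability of \citet[Theorem 3]{va}. If the joint law of $(U_i)_{i\le r}$ and $(V_j)_{j\le q}$ is invariant under separate permutations of the two sequences, take $X_{ij}=(U_i,V_j)$. The construction in (a) produces the sequences $(U_{I_i})$ and $(V_{J_j})$. Given $X$, they are independent i.i.d.\ samples from the two empirical measures, so their law is a mixture of the required form. The proof of (b), which applies unchanged to the vector entries $x_{st}=(s,t)$, shows that the bound is sharp here too.

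Call a $d$ dimensional array \emph{separately exchangeable} if its law is invariant under finite permutations of each of its $d$ index sets.

\begin{thm}[Arrays of any dimension]\label{thm:tensor}
Let $1\le m_t\le r_t$ for $t=1,\dots,d$. Both parts of Theorem~\ref{thm:separate} hold for the leading $m_1\times\dots\times m_d$ blocks of separately exchangeable $r_1\times\dots\times r_d$ arrays, with the constant $1-\prod_{t=1}^d\alpha(m_t,r_t)$.
\end{thm}
\begin{proof}
For (a), resample the indices independently in every dimension. With probability $\prod_t\alpha(m_t,r_t)$ the first $m_t$ indices in dimension $t$ are distinct for every $t$, and Lemma~\ref{lem:cond} applies.

For (b), shuffle each dimension of a fixed array $x$ with distinct entries, and let $g(m_1,\dots,m_d)$ be the probability that the leading block of $Y$ is a subarray of $x$. Let $Z_i$ be the slice $(Y_{i,i_2,\dots,i_d})_{i_2\le m_2,\dots,i_d\le m_d}$. Each choice of injections $\psi_t:[m_t]\to[r_t]$, $t\ge2$, determines a set of $r_1$ slices $(x_{s,\psi_2(i_2),\dots,\psi_d(i_d)})$, $s\in[r_1]$, and these sets are disjoint. Summing Theorem~\ref{thm:birthday} over them gives
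$$g(m_1,m_2,\dots,m_d)\le\alpha(m_1,r_1)\,g(1,m_2,\dots,m_d).$$
Repeat this in dimensions $2,\dots,d$ and use $g(1,\dots,1)\le1$.
\end{proof}

\section{Discussion}
Some form of the birthday inequality is unavoidable in a proof of sharpness. The construction in Theorem~\ref{thm:joint}(a) works when the $I_i$ are i.i.d.\ from any distribution on $[r]$, and it bounds the distance by the probability of a repetition. Part (b), whatever example is used for it, thus implies that $m$ such draws are distinct with probability at most $\alpha(m,r)$. For $m=r$ this is the inequality of the arithmetic and geometric means. The proof of Theorem~\ref{thm:birthday} shows that one short calculation gives this necessary inequality and its exchangeable version together.

As in \citet{va}, sharpness refers to arrays with unconstrained entries, and a restricted class may admit a smaller constant. For example, if $m=2$ and the diagonal is zero, then placing independent copies of $(X_{12},X_{21})$ on all pairs $i<j$ gives an exact infinite extension.

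Because no representation theorem is used, the argument also applies when the approximating network is itself finite.

\begin{thm}[Approximation by larger finite networks]
Let $N$ be a positive multiple of $r$. Both parts of Theorem~\ref{thm:joint} hold with $Y$ ranging over jointly exchangeable $N\times N$ matrices and with the constant $1-\alpha(m,r)/\alpha(m,N)$.
\end{thm}
\begin{proof}
For (a), let $I_1,\dots,I_N$ be a uniformly random ordering of a list containing each element of $[r]$ exactly $N/r$ times. Its first $m$ terms are distinct with probability $\alpha(m,r)/\alpha(m,N)$, and the rest of the proof is unchanged.

For (b), follow the proof of Theorem~\ref{thm:birthday}, but sum the finite inequality \eqref{eq:square} of the Appendix over the words $wab$ in place of its limit. This gives
$$0\le(r-k)p_k+(N-k)\{(r-k)c-p_{k+1}\}.$$
Multiplying by $k$ and using \eqref{eq:count} yields $r(N-k)p_{k+1}\le N(r-k)p_k$. Hence $p_m\le\alpha(m,r)/\alpha(m,N)$, and the same diagonal matrix $X$ proves the claim.
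\end{proof}

\appendix
\section{Technical lemmas}
Both lemmas are standard. The first is used for the upper bounds and the second for the lower bounds.

\begin{lem}[Conditioning]\label{lem:cond}
If the law of $V$ given an event $D$ equals the law of $U$, then $\dtv(U,V)\le1-\Pr(D)$.
\end{lem}
\begin{proof}
For every measurable $A$ we have $\Pr(V\in A)\ge\Pr(D)\Pr(U\in A)$, so $\Pr(U\in A)-\Pr(V\in A)\le1-\Pr(D)$. Apply this to $A$ and to its complement.
\end{proof}

\begin{lem}[Nonnegative correlation]\label{lem:square}
Let $P(v)$ be the probability that an infinitely exchangeable sequence of random vectors $Z_1,Z_2,\dots$ begins with the word $v$. For every word $w$, possibly empty, and all letters $a\ne b$,
$$\delta:=P(waa)+P(wbb)-2P(wab)\ge0.$$
\end{lem}
\begin{proof}
Let $w$ have length $k-1$, and for $i\ge k$ put
$$\xi_i=\one[(Z_1,\dots,Z_{k-1})=w]\,\bigl(\one[Z_i=a]-\one[Z_i=b]\bigr).$$
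By exchangeability, $\E\xi_i^2=P(wa)+P(wb)$ and $\E\xi_i\xi_j=\delta$ for $i\ne j$. For $N>k$ it follows that
\begin{equation}\label{eq:square}
0\le\frac{\E(\xi_k+\dots+\xi_N)^2}{N-k+1}=P(wa)+P(wb)+(N-k)\delta.
\end{equation}
This uses only the exchangeability of $Z_1,\dots,Z_N$. Letting $N\to\infty$ gives $\delta\ge0$.
\end{proof}

\end{document}
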